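\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\calT}{\mathcal T}
\newcommand{\Vb}{\overline V}
\newcommand{\step}[1]{\medskip\noindent\underline{#1}}

\title{Optimal Dependency and Rewards over Long Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Solan, Tabbach, and Zhao solve a two-period problem in which a principal with budget $w$ chooses both a rewarding rule and the joint distribution of an agent's private costs, each uniform on $[0,1]$. We study the problem with $n$ periods. The expected number of performances is at most $\min\{nw,\sqrt{2nw},n\}$. For $n\ge42$ we determine exactly when this bound is the optimum: if and only if $w\le \frac{n(n-2)^2}{2(n-1)^2}$, or $w=\frac{(n-1)^2}{2n}$, or $w\ge\frac n2$. At the remaining budgets the optimum is strictly below the bound, by less than $\frac12$. For $n\ge11$ the bound is attained whenever $w\le\frac{(n-2)^2}{2n}$. When $\sqrt{2nw}$ lies between $2$ and $n$ and is not an integer, a scheme can attain the bound only if its rewards depend on the timing of performances.
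\end{abstract}

\section{Introduction}

A principal who wants an agent to work repeatedly often has a fixed sum with which to pay him. A funding agency, for instance, sets aside a grant and must decide which records of progress will earn it. How much work the grant buys depends on that decision, and also on how the agent's costs at different dates are related.

\citet{STZ} propose a model in which the principal chooses both. In each of two periods the agent privately observes a cost, uniform on $[0,1]$, and decides whether to perform a task. Their main result (their Proposition~3) concerns the case in which every joint distribution of the costs is available. With a budget $w\le1$, the largest expected number of performances is $2w$, and they describe all schemes that achieve it. They leave longer horizons open.

In this paper we consider $n$ periods. The two-period optimum reflects a single limit on the principal: the agent never incurs a cost above $w$. With more periods a second limit appears, because the budget must cover the agent's expected total cost. Together they bound the expected number of performances by
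\[
\min\{nw,\ \sqrt{2nw},\ n\}.
\]
The middle term, which we denote by $m$, is the smallest of the three when $\frac2n\le w\le\frac n2$. For two periods this range is a single point. For a long horizon it includes nearly all budgets of interest.

To obtain $m$ performances, the principal must pay the whole budget with probability one, leave the agent no rent, and have him perform exactly when his cost is at most $m/n$. When $m$ is an integer, she can do so with a quota of $m$ performances. When it is not, some agents must work more often than others for the same pay, although they are free to imitate those who work less. The question is whether the dependence between costs can keep them from doing so.

We find that it usually can. For $n\ge11$ and $2\le m\le n-2$, the bound is attained by a rule that accepts either a shorter record of consecutive performances or a longer record with gaps. Costs are arranged so that an agent who is meant to produce the longer record finds every shorter one more expensive. For $n\ge42$, a second construction extends the range to
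\[
m\le n-1-\frac1{n-1}.
\]
It relies on the agent's learning his costs gradually. Some agents would gain by skipping an early period, but at that date they cannot tell themselves apart from agents who would lose.

This threshold is sharp. For every $n\ge3$, if $m$ lies strictly between the threshold and $n$, then the optimum is strictly below $m$, except at the isolated point $m=n-1$. For $n\ge42$ we therefore know all budgets at which the bound is the optimum (Theorem~\ref{thm:main}). The exceptional budgets lie in an interval of length about one, just below $\frac n2$. There we determine the optimum to within half a performance, but not exactly.

Section~\ref{sec:lit} reviews earlier work, and Section~\ref{sec:model} sets out the model and the bound. Section~\ref{sec:quota} treats quotas, Section~\ref{sec:cyclic} treats rules that depend on timing, and Section~\ref{sec:large} treats the largest budgets and states the main theorem. Section~\ref{sec:conclusion} lists what remains open. Proofs are in the Appendix.

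\section{Related Literature}\label{sec:lit}

The closest work is \citet{STZ}, whose model we adopt. In their purely sustained scheme, the two costs of a performing agent add up to the budget. All our constructions build on this idea of a constant total cost. They also report, without a formal statement, that with three periods it is optimal to target one, two, or three performances in suitable ranges of the budget. Our quota schemes are the direct extension of those observations. The main contribution here concerns the budgets between two quotas. The two-period model is in turn related to the study of record-based sanctions by \citet{LT}.

That negative dependence helps to extract surplus is familiar from bundling \citep{Sch,CR}. In our problem the principal must offer many overlapping bundles of periods, of different sizes, at a single price, and the difficulty is to prevent substitution among them.

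Other papers study a cap on payments when the environment is given. \citet{IWL} characterize optimal procurement from an agent with a one-dimensional private type. In multitask moral hazard, \citet{BG} and \citet{STT} give conditions under which it is optimal to pay for a threshold number of successes. With designed dependence, rules that only count performances attain the bound $m$ only when it is an integer, even though all periods have the same cost distribution.

The idea that an agent works more when he is kept uncertain about what lies ahead is central to \citet{ES}. Our principal sends no messages. What the agent knows about future costs is what he infers from past ones.

Finally, we use results on sums of random variables with given marginals, due to \citet{GR}, \citet{WW}, and \citet{MWW}; see \citet{Wang} for a survey. These results allow us to equalize total costs. The incentive constraints require separate arguments.

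\section{Model}\label{sec:model}

A principal (she) faces an agent (he) in periods $t\in[n]=\{1,\dots,n\}$, where $n\ge2$. Both are risk neutral, and there is no discounting. In period $t$ the agent privately learns his cost $C_t$. He then either performs, at cost $C_t$, or skips the period, at no cost. His actions are public.

The principal has a budget $w>0$ and does not value what she leaves unspent. Since only the total payment matters, a \emph{rewarding rule} is a function $R:2^{[n]}\to[0,w]$, where $R(S)$ is paid to an agent who performs in exactly the periods of $S$. Before period~1 the principal announces a \emph{scheme} $(G,R)$, where $G$ is any distribution of $(C_1,\dots,C_n)$ whose marginals are uniform on $[0,1]$.

The agent maximizes his expected reward less his expected cost. As in \citet{STZ}, he performs when he is indifferent.\footnote{Our upper bounds and impossibility results hold for every optimal strategy of the agent. The results are therefore unchanged if all ties are resolved in the principal's favor.} The \emph{performance level} of a scheme is the expected number of periods in which he performs. Let $V_n(w)$ be its supremum over all schemes.

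\subsection{An upper bound and the schemes that attain it}

Put $\Vb_n(w)=\min\{nw,\sqrt{2nw},n\}$. Call the budget \emph{intermediate} if $\frac2n\le w\le\frac n2$. For such a budget define
\[
m=\sqrt{2nw}\in[2,n],\qquad p=\frac mn ,
\]
so that $\Vb_n(w)=m$. We use the letters $m$ and $p$ only for intermediate budgets. The \emph{cutoff strategy} performs in period $t$ if and only if $C_t\le p$.

\begin{lemma}\label{lem:bound}
For all $n$ and $w$, $V_n(w)\le\Vb_n(w)$. Suppose the budget is intermediate, and consider a scheme with performance level $\Pi$, under which the agent performs in the random set $S$ and has expected payoff $U$. Then
\begin{equation}\label{eq:loss}
p\,(m-\Pi)=\bigl(w-\E[R(S)]\bigr)+U+\sum_{t=1}^n\E\bigl[\,|C_t-p|\,\one_{D_t}\bigr],
\end{equation}
where $D_t$ is the event that his action in period $t$ differs from that of the cutoff strategy.
\end{lemma}

The three terms on the right of \eqref{eq:loss} are nonnegative. They measure unspent budget, rent, and effort made in the wrong periods. This yields a description of all schemes that attain the bound, in terms of the behavior they induce.

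\begin{lemma}\label{lem:char}
If $w\le\frac2n$, a scheme attains $\Vb_n(w)$ if and only if, almost surely, the agent performs exactly when $C_t\le w$. If the budget is intermediate, a scheme attains $\Vb_n(w)$ if and only if he almost surely follows the cutoff strategy. In the latter case he is paid $w$ almost surely, and his expected payoff is zero.
\end{lemma}

\begin{proof}[Proof of Lemmas \ref{lem:bound} and \ref{lem:char}]
See Appendix~\ref{app:bound}.
\end{proof}

\subsection{Costs with a prescribed sum}

We use three known facts. Write $Z\le_{cx}Z'$ if $\E f(Z)\le\E f(Z')$ for every convex function $f$.

\begin{lemma}\label{lem:mix}
\begin{enumerate}
\item[(a)] \citep{GR} For every $k\ge2$ there are $k$ random variables, each uniform on $[0,1]$, whose sum is $k/2$.
\item[(b)] \citep{WW} If a distribution on $[0,1]$ has a positive monotone density and its mean lies in $[\frac1k,1-\frac1k]$, then there are $k$ random variables with this distribution whose sum is constant.
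\item[(c)] \citep{MWW} Let $k\ge3$. If $Z\le_{cx}\mathrm{Unif}[0,k]$, then $Z$ is distributed as a sum of $k$ random variables, each uniform on $[0,1]$.
\end{enumerate}
\end{lemma}

\section{The Benchmark --- Quota Rules}\label{sec:quota}

We begin with rules that only count performances. A \emph{quota rule} pays a fixed prize if the agent performs at least a given number of times, and nothing otherwise. The purely sufficient and purely sustained rules of \citet{STZ} are the quotas of one and two.

\begin{proposition}\label{prop:quota}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] A scheme with a quota rule attains $\Vb_n(w)$ if $w\le\frac2n$, if $w\ge\frac n2$, or if the budget is intermediate and $m$ is an integer.
\item[(ii)] If the budget is intermediate and $m$ is not an integer, then no scheme in which $R(S)$ depends only on $|S|$ attains $\Vb_n(w)$.
\end{enumerate}
\end{proposition}

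\begin{proof}
See Appendix~\ref{app:quota}.
\end{proof}

For $n=2$, part (i) covers every budget and gives the known value $\min\{2w,2\}$. For larger $n$ it covers only $n-1$ of the intermediate budgets. The reason for part (ii) is that every agent must receive the full budget. If a certain number of performances earns it regardless of their dates, nobody performs more often than that.

\section{Cyclic Rules and the Role of Timing}\label{sec:cyclic}

Suppose now that $k<m<k+1$ for an integer $k$. We look for a scheme in which some agents perform $k$ times and the others $k+1$ times. Arrange the periods on a circle, so that period~1 follows period~$n$, and call a set of consecutive periods an \emph{arc}. The circle is used only to describe the scheme; the agent still acts in the order $1,\dots,n$.

\begin{definition}
Let $K$ be a set of $k+1$ periods. The \emph{cyclic rule with pattern $K$} pays $w$ if the periods in which the agent performs include an arc of length $k$ or a rotation of $K$. Otherwise it pays nothing.
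\end{definition}

\begin{example}
Let $n=12$ and $w=\frac{49}{96}$, so that $m=3.5$. Take $K=\{11,12,2,3\}$. The rule rewards three consecutive performances, or two pairs of performances separated by one period. Half of the agents have their four low costs on a rotation of $K$. In units of $p$, their costs on the five periods concerned are
\[
\tfrac78u,\quad \tfrac78(1-u),\quad h,\quad \tfrac78u,\quad \tfrac78(1-u),
\]
where $u$ is uniform on $[0,1]$ and $h>1$. Such an agent could perform in the middle period and drop the first two periods, the last two, or the two outer ones. In each case he would save $\frac78$ and pay $h$. He therefore prefers four performances to three.
\end{example}

\begin{proposition}\label{prop:cyclic}
Let $n\ge11$. If $2<m<n-2$ and $m$ is not an integer, then a scheme with a cyclic rule has performance level $m$. Consequently, $V_n(w)=\min\{nw,\sqrt{2nw}\}$ for all $w\le\frac{(n-2)^2}{2n}$.
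\end{proposition}

\begin{proof}
See Appendix~\ref{app:cyclic}.
\end{proof}

A random rotation gives all periods the same marginal distribution, whatever the proportions of the two kinds of agents. We can therefore choose these proportions to match $m$. As in the example, costs alternate along the pattern, so that dropping two neighboring elements of it saves less than one expensive period costs.

\section{Large Budgets and the Role of Uncertainty}\label{sec:large}

When $m>n-2$, the cutoff strategy skips fewer than two periods on average, and it is easier to describe an agent by the periods he skips. Define
\[
m_n^*=n-1-\frac1{n-1}.
\]

\begin{proposition}\label{prop:dynamic}
If $n\ge42$ and $n-2<m\le m_n^*$, then some scheme has performance level $m$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:dynamic}.
\end{proof}

The rule in the proof forgives any single skip and certain pairs of skips. Some of these pairs consist of an early period $s$ and a later period $t$. An agent whose only high cost comes at $t$ would like to have skipped $s$ as well. In period $s$, however, his costs look like those of agents who will need to skip some other period, and for whom skipping $s$ would be a mistake. We choose the distribution so that the expected loss is at least the expected gain.

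\begin{proposition}\label{prop:fail}
Let $n\ge3$ and let the budget be intermediate. If $m_n^*<m<n$ and $m\ne n-1$, then $V_n(w)<m$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:fail}.
\end{proof}

To see where the threshold comes from, let $m$ be slightly below $n-1$. Then a few agents must skip twice. Consider the earliest period in which one of them skips. Anyone who skips that period can afford a second skip, and will take it. Each period is skipped with probability $1-p$, so at least this fraction of the agents skip twice. The expected number of skips, $n(1-p)$, is thus at least $1+(1-p)$. This inequality is equivalent to $m\le m_n^*$.

Combining the four propositions gives our main result.

\begin{theorem}\label{thm:main}
Let $n\ge42$. Then $V_n(w)=\min\{nw,\sqrt{2nw},n\}$ if and only if
\[
w\le\frac{n(n-2)^2}{2(n-1)^2},\qquad\text{or}\qquad w=\frac{(n-1)^2}{2n},\qquad\text{or}\qquad w\ge\frac n2 .
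\]
At these budgets there is an optimal scheme whose rule pays either a fixed prize or nothing. At every other budget,
\[
\sqrt{2nw}-\tfrac12<V_n(w)<\sqrt{2nw}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
In the schemes of Proposition~\ref{prop:cyclic}, the cutoff strategy would remain optimal if the agent saw all his costs in advance. Proposition~\ref{prop:dynamic} would fail for such an agent. Indeed, Lemmas~\ref{lem:bound} and~\ref{lem:char} still apply to him. Suppose that some $m\in(n-\frac32,n-1)$ is attained, and consider the sets of periods that are skipped with positive probability. Each has at most two elements, by Step~2 of Appendix~\ref{app:fail}. None contains another, since a fully informed agent would skip the larger one. If $s$ of them are singletons, the pairs cover exactly the other $n-s$ periods, so $s(1-p)+\frac12(n-s)(1-p)=1$. This leaves only finitely many possible values of $m$.
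\end{remark}

\section{Conclusion}\label{sec:conclusion}

With uniform marginals and at least 42 periods, a principal who designs both dependence and rewards attains the bound $\min\{nw,\sqrt{2nw},n\}$ at all budgets outside two short intervals, whose endpoints we have identified. At the intermediate budgets outside these intervals, private information costs her nothing: she obtains as many performances as the budget could buy if she reimbursed costs directly. Between two quotas, this requires a rule that looks at when the agent performs.

Several questions remain. We have not found the exact value of $V_n(w)$ at the budgets of Proposition~\ref{prop:fail}. For three periods these are all budgets in $(\frac23,\frac32)$. The constants 11 and 42 come from our constructions, and we do not know the shortest horizon for which Theorem~\ref{thm:main} holds. It would also be interesting to know which parts of the result extend to other marginal distributions.

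\begin{thebibliography}{99}

\bibitem[Bond and Gomes(2009)]{BG}
Bond, P., and A. Gomes (2009). Multitask principal-agent problems: Optimal contracts, fragility, and effort misallocation. \emph{Journal of Economic Theory} 144, 175--211.

\bibitem[Chen and Riordan(2013)]{CR}
Chen, Y., and M. H. Riordan (2013). Profitability of product bundling. \emph{International Economic Review} 54, 35--57.

\bibitem[Ely and Szydlowski(2020)]{ES}
Ely, J. C., and M. Szydlowski (2020). Moving the goalposts. \emph{Journal of Political Economy} 128, 468--506.

\bibitem[Gaffke and R\"uschendorf(1981)]{GR}
Gaffke, N., and L. R\"uschendorf (1981). On a class of extremal problems in statistics. \emph{Mathematische Operationsforschung und Statistik, Series Optimization} 12, 123--135.

\bibitem[Immorlica et~al.(2024)]{IWL}
Immorlica, N., N. Wu, and B. Lucier (2024). Maximal procurement under a budget. arXiv:2404.15531.

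\bibitem[Leshem and Tabbach(2023)]{LT}
Leshem, S., and A. Tabbach (2023). The option value of record-based sanctions. \emph{Games and Economic Behavior} 137, 1--22.

\bibitem[Mao et~al.(2019)]{MWW}
Mao, T., B. Wang, and R. Wang (2019). Sums of standard uniform random variables. \emph{Journal of Applied Probability} 56, 918--936. arXiv:1811.11981.

\bibitem[Saig et~al.(2026)]{STT}
Saig, E., I. Talgam-Cohen, and Y. Tolkowsky (2026). Multitask contracts: Realizing the value of bundling. arXiv:2612.06008.

\bibitem[Schmalensee(1984)]{Sch}
Schmalensee, R. (1984). Gaussian demand and commodity bundling. \emph{Journal of Business} 57, S211--S230.

\bibitem[Solan et~al.(2025)]{STZ}
Solan, E., A. Tabbach, and C. Zhao (2025). The design of optimal dependency and rewards. arXiv:2512.23115.

\bibitem[Wang and Wang(2011)]{WW}
Wang, B., and R. Wang (2011). The complete mixability and convex minimization problems with monotone marginal densities. \emph{Journal of Multivariate Analysis} 102, 1344--1360.

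\bibitem[Wang(2015)]{Wang}
Wang, R. (2015). Current open questions in complete mixability. \emph{Probability Surveys} 12. arXiv:1411.6190.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemmas \ref{lem:bound} and \ref{lem:char}}\label{app:bound}

The bound $n$ is immediate. An agent with $C_t>w$ does strictly better by never performing again than by performing in period $t$. So he performs only if $C_t\le w$, as in Lemma~1 of \citet{STZ}. This gives the bound $nw$ and the first statement of Lemma~\ref{lem:char}. Unless the budget is intermediate, $\Vb_n(w)$ equals one of these two bounds.

Let the budget be intermediate. For every $t$,
\[
|C_t-p|\,\one_{D_t}=(p-C_t)^+-(p-C_t)\one_{\{t\in S\}}.
\]
Take expectations and sum over $t$. Since $np^2/2=w$ and the agent's expected cost is $\E[R(S)]-U$, the sum equals $w-p\Pi+\E[R(S)]-U$. As $pm=2w$, this is \eqref{eq:loss}.

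We have $U\ge0$, because the agent may skip every period. Hence $\Pi\le m$, and equality forces all three terms in \eqref{eq:loss} to vanish. Conversely, the cutoff strategy yields $np=m$ performances in expectation. \qed

\subsection{Conventions for the constructions}

For an intermediate budget we measure costs and rewards in units of $p$. Put
\[
X_t=C_t/p,\qquad W=w/p=m/2,\qquad X(S)=\sum_{t\in S}X_t .
\]
Period $t$ is \emph{low} if $X_t\le1$ and \emph{high} otherwise. Let $\Lambda$ be the set of low periods. The marginals are correct if each $X_t$ has density $p$ on $[0,1/p]$. Unless we say otherwise, high costs are drawn independently and uniformly from $(1,1/p]$.

\begin{lemma}\label{lem:verify}
A scheme has performance level $m$ if the following conditions hold.
\begin{enumerate}
\item[(a)] Almost surely, performing in $\Lambda$ earns $W$, and $X(\Lambda)=W$.
\item[(b)] No strategy has a positive expected payoff.
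\item[(c)] Almost surely, an agent whose first departure from the cutoff strategy is to perform in a high period ends with a negative payoff, whatever he does afterwards.
\end{enumerate}
\end{lemma}

\begin{proof}
By (a) and (b), the cutoff strategy is optimal and has realized payoff zero. Hence, almost surely along its path, the action it prescribes is optimal. In a low period the agent therefore performs, by the tie-breaking convention. In a high period he strictly prefers to skip, by (c).
\end{proof}

In particular, consider a rule that pays $W$ if the agent performs in all periods of some set in a family $\mathcal M$, and nothing otherwise. Conditions (a)--(c) hold if, almost surely,
\begin{equation}\label{eq:expost}
\Lambda\in\mathcal M,\qquad X(\Lambda)=W,\qquad X(M)>W\ \text{ for all }M\in\mathcal M\setminus\{\Lambda\}.
\end{equation}
Given $X(\Lambda)=W$, the last inequality is automatic when $|M|\ge|\Lambda|$, because every high cost exceeds every low cost.

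\subsection{Proof of Proposition \ref{prop:quota}}\label{app:quota}

\emph{Proof of part (i).} Let $w\le\frac2n$, and pay $w$ for two performances. With probability $nw/2$, choose a pair of periods uniformly and give them costs $c$ and $w-c$, with $c$ uniform on $[0,w]$. Draw all other costs uniformly from $(w,1]$. Each period is in a chosen pair with probability $w$, so the marginals are uniform. Any two performances cost at least $w$, so no strategy has a positive payoff. Performing exactly when $C_t\le w$ yields zero and is thus optimal. The agent performs when indifferent and never performs at a cost above $w$, so he follows this strategy. The performance level is $nw$.

Let $m$ be an integer, and pay $W$ for $m$ performances. Choose $\Lambda$ uniformly among the sets of $m$ periods, and give these periods the costs of Lemma~\ref{lem:mix}(a). The marginals are correct and \eqref{eq:expost} holds. The scheme for $m=n$ is also feasible for every $w\ge\frac n2$.

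\medskip\noindent
\emph{Proof of part (ii).} Suppose that such a scheme attains the bound. By Lemma~\ref{lem:char}, the agent is paid $w$ almost surely. Let $k$ be the least number of performances that has positive probability. Then any $k$ performances earn $w$. If he performed more than $k$ times with positive probability, stopping after the $k$th performance would keep his reward and lower his expected cost. Hence $m=k$, a contradiction. \qed

\subsection{Proof of Proposition \ref{prop:cyclic}}\label{app:cyclic}

Write $m=k+\theta$, where $2\le k\le n-3$ and $0<\theta<1$. With probability $1-\theta$ we draw an \emph{arc vector} of costs, whose low periods are $1,\dots,k$. With probability $\theta$ we draw a \emph{pattern vector}, whose set of low periods is $K$. We then rotate the vector by an independent, uniformly chosen number of periods.

After the rotation all periods have the same marginal. Call the sum of the $n$ marginal densities the \emph{intensity}; the rotation does not change it. By \eqref{eq:expost}, it suffices to arrange that:
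\begin{enumerate}
\item[(P1)] the intensity equals $m$ on $[0,1]$ and is constant on $(1,1/p]$;
\item[(P2)] in both vectors the low costs sum to $W$;
\item[(P3)] in the pattern vector, every arc of length $k$ costs more than $W$.
\end{enumerate}
The constant in (P1) is necessarily $(n-m)/(1/p-1)=m$, so (P1) gives the correct marginals.

\step{Case 1: $k\ge3$.} Put $j=n-k\ge3$.

\step{Step 1:} There are a set $K$ of size $k+1$ and variables $(Y_t)_{t\in K}$, uniform on $[0,1]$ and with sum $(k+1)/2$, such that every arc $J$ of length $j$ satisfies
\begin{equation}\label{eq:run}
|K\cap J|\ge2\qquad\text{and}\qquad\sum_{t\in K\cap J}Y_t\le|K\cap J|-1 .
\end{equation}

We list the $k+1$ variables in the circular order of $K$. If $k$ is odd, use $u,1-u,\dots,u,1-u$, with $u$ uniform. If $k$ is even, take uniform variables $a,b,c$ with sum $\frac32$ and use
\[
a,\ b,\ c,\ 1-c,\ c,\ \dots,\ 1-c,\ c .
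\]
Call the two positions of $a$ and $b$ \emph{special}. In either list, two circularly consecutive terms sum to one if neither is special. Three circularly consecutive terms sum to at most two, because they either include two terms with sum one or consist of $a,b,c$. Hence $i\ge3$ consecutive terms sum to at most $i-1$.

The elements of $K\cap J$ are consecutive in $K$. So \eqref{eq:run} holds if every arc of length $j$ contains at least two elements of $K$, and at least three when it contains a special one.

If $k\in\{4,6\}$, take $K=\{\lfloor in/(k+1)\rfloor:1\le i\le k+1\}$. Every arc of length $j$ contains at least $\lfloor j(k+1)/n\rfloor$ elements of $K$. This is at least three, since $5(n-4)\ge3n$ and $7(n-6)\ge3n$ for $n\ge11$.

For all other $k\ge3$, take $K=\{2,3\}\cup\{j+2,\dots,n\}$. It consists of two runs, each of length at least two, separated by gaps of lengths $1$ and $j-2$. An arc with at most one element of $K$ cannot meet both gaps, so its length is at most $j-1$. This settles odd $k$. If $k$ is even, then $k\ge8$, and we make periods $j+4$ and $j+5$ special. The periods $j+2,\dots,j+7$ all belong to $K$. Hence an arc of length at least three that contains a special period contains three elements of $K$.

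\step{Step 2:} The pattern vector.

Let $\beta=m/(k+1)<1$, and set $X_t=\beta Y_t$ for $t\in K$. Then $X(K)=W$. Let $M$ be an arc of length $k$, and let $J$ be its complement. The set $M\setminus K$ consists of $|K\cap J|-1\ge1$ high periods. By \eqref{eq:run},
\[
X(M\setminus K)>|K\cap J|-1\ge X(K\setminus M).
\]
This proves (P3).

\step{Step 3:} The arc vector.

The low costs of the pattern vector contribute intensity $\theta(k+1)/\beta$ on $[0,\beta]$. This is less than $m$, because
\[
m^2-\theta(k+1)^2=(1-\theta)(k^2-\theta)>0 .
\]
The intensity still required on $[0,1]$ is therefore positive and nondecreasing. Its mass is $m-\theta(k+1)=(1-\theta)k$, and its first moment is $m/2-\theta W=(1-\theta)W$. After normalization it is a probability density with mean $W/k\in[\frac12,\frac23]\subseteq[\frac1k,1-\frac1k]$. Lemma~\ref{lem:mix}(b) gives $k$ variables with this density and sum $W$. Use them as the low costs of the arc vector. Then (P1) and (P2) hold.

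\step{Case 2: $k=2$.} Here $W=1+\theta/2$. The arc vector has low costs $v$ and $W-v$, with $v$ uniform on $[\theta/2,1]$. They contribute intensity $4(1-\theta)/(2-\theta)<2<m$ on that interval. The intensity still required on $[0,1]$ is positive and nonincreasing, with mass $3\theta$ and first moment $\theta W$. After normalization its mean is $W/3\in[\frac13,\frac12]$. Lemma~\ref{lem:mix}(b) gives three variables with this density and sum $W$. We place them on $K=\{2,4,6\}$.

For the high costs of the pattern vector, put
\[
h=1+\Bigl(\frac1p-1\Bigr)\frac{n-7}{n-3}.
\]
Draw the costs of periods $1,3,5,7$ uniformly from $(h,1/p]$, and the other $n-7$ high costs uniformly from $(1,h]$. The lengths of these intervals are in the ratio $4:(n-7)$, so (P1) holds. Since $m<3$, we have $1/p-1>(n-3)/3$, and so $h>1+(n-7)/3>W$. An arc of length two either contains one of the periods $1,3,5,7$ or consists of two high periods. In both cases it costs more than $W$, which proves (P3).

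\medskip
The last statement of the proposition now follows from Lemma~\ref{lem:bound} and Proposition~\ref{prop:quota}(i). \qed

\subsection{Proof of Proposition \ref{prop:dynamic}}\label{app:dynamic}

Put $d=1-p$ and $\alpha=2-nd$. The assumptions give
\[
\frac1{n-1}\le d<\frac2n\le\frac1{21},\qquad 0<\alpha<1 .
\]
Call the set $T$ of high periods the agent's \emph{type}. We draw it from a list $\calT$ of singletons and pairs, in such a way that each period belongs to $T$ with probability $d$. Some members of the list may have probability zero. The rule pays $W$ if the set $T'$ of skipped periods is contained in a member of $\calT$, and nothing otherwise.

We use an initial segment $I$ of \emph{early} periods, of even length, and the set $L$ of the last $\ell\ge4$ periods. A \emph{block} is a pair of the form $\{2i-1,2i\}$. Steps 1 and 2 reduce the problem to a few conditions. Steps 3 and 4 meet these conditions for $\alpha\le5d$ and $\alpha>5d$, respectively.

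\step{Step 1:} Equalizing total costs.

Suppose that the type, the high costs, and the low costs outside $L$ have been specified, with the correct marginals. Assume:
\begin{enumerate}
\item[(B1)] $|T\cap L|\le1$. Given $T\cap L\ne\emptyset$, its element is uniform on $L$, independently of $T\setminus L$ and of the costs outside $L$.
\item[(B2)] There is a variable $Y$, equal to zero if $T\cap L\ne\emptyset$ and uniform on $[0,1]$ given $T\cap L=\emptyset$, such that $Q=Y+X(\Lambda\setminus L)$ takes values in an interval of length one.
\end{enumerate}
We claim that the low costs in $L$ can be chosen so that all marginals are correct and $X(\Lambda)=W$.

The event $T\cap L=\emptyset$ has probability $1-\ell d$. Thus
\[
\E Q=\frac{1-\ell d}2+\frac{(n-\ell)p}2=W-\frac{\ell-1}2 .
\]
The variable $Z=\E Q-Q$ has mean zero and takes values in $[-b,1-b]$ for some $b\in[0,1]$. It is therefore dominated in convex order by the mean-zero variable supported on these two endpoints. That variable is the conditional expectation of a uniform variable on $[-1,1]$, given whether it exceeds $1-2b$. Since $\ell\ge4$,
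\[
Z\le_{cx}\mathrm{Unif}[-1,1]\le_{cx}\mathrm{Unif}\bigl[-\tfrac{\ell-1}2,\tfrac{\ell-1}2\bigr].
\]
Hence $W-Q\le_{cx}\mathrm{Unif}[0,\ell-1]$. By Lemma~\ref{lem:mix}(c), we can draw $\ell-1$ variables, each uniform on $[0,1]$, whose sum is $W-Q$. We draw them independently of everything else given $Q$.

Assign these variables, together with $Y$ if $T\cap L=\emptyset$, to the low periods of $L$ in uniformly random order. Then $X(\Lambda)=W$. By (B1), all periods of $L$ have the same marginal density on $[0,1]$. These $\ell$ densities sum to $(\ell-1)+(1-\ell d)=\ell p$, so each equals $p$. This proves the claim, and with it condition (a) of Lemma~\ref{lem:verify}.

\step{Step 2:} Reducing the incentive constraints.

Assume in addition:
\begin{enumerate}
\item[(B3)] No singleton of $\calT$ lies in $I$. If $T\cap I=\emptyset$, every block in $I$ has costs $(u,1-u)$, for one random variable $u$.
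\item[(B4)] If a pair of $\calT$ is contained in $I$ or disjoint from $I$, then its two costs sum to one for every singleton type.
\end{enumerate}
Since $X(\Lambda)=W$, an agent who skips $T'$ and is paid has payoff $X(T')-X(T)$. An agent who is not paid loses the costs he has incurred.

If $T$ is a pair, it contains the two largest costs. The payoff is then nonpositive, and it is negative if the agent performs in a high period.

If $T$ is a singleton and $|T'\cap I|\ne1$, the payoff is again nonpositive. Indeed, if he is paid, then either $|T'|\le1$, or $X(T')=1$ by (B4). Suppose that his first departure from the cutoff strategy is to perform in his high period. Then $T'\cap I=\emptyset$ by (B3). If he is paid, $X(T')\le1<X(T)$, and otherwise he loses at least the high cost. This proves condition (c).

It remains to check (b), and it suffices to consider pure strategies. A positive payoff is possible only on the event $T\cap I=\emptyset$. On this event, $T'\cap I$ is a function of $u$, because the agent observes nothing else during the early periods. We therefore need only the following statement:
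\begin{enumerate}
\item[(B5)] For almost every $u$ at which the agent skips exactly one early period, his expected payoff given $u$ and $T\cap I=\emptyset$ is nonpositive.
\end{enumerate}
Put $\mu=\min\{u,1-u\}$. An agent who skips exactly one early period performs in the other period of the same block. If he is not paid, his payoff is therefore at most $-\mu$. All bounds below hold whatever he does after the early periods.

\step{Step 3:} The case $\alpha\le5d$.

Let $I=\{1,\dots,6\}$, and choose $\ell\in\{5,6\}$ so that $n-\ell$ is even. The periods between $I$ and $L$ form the \emph{middle blocks}. Put $y=\ell d-\alpha\in[0,6d]$. The types are as follows.
\[
\begin{array}{l|c}
\text{Type}&\text{Probability of each}\\ \hline
\{t\},\ t\in L&\alpha/\ell\\
\{s,t\},\ s\in I,\ t\in L&y/(6\ell)\\
\text{a block in }I&d-y/6\\
\text{a middle block}&d
\end{array}
\]
Each period is high with probability $d$. The probabilities sum to $\alpha+y/2+(n-\ell)d/2=(\alpha+nd)/2=1$. Since $n\ge42$, the middle blocks have total probability
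\[
\rho=(n-6-\ell)d/2\ge15d\ge3\alpha .
\]

A low early period costs $u$ if it is odd and $1-u$ if it is even. The density of $u$ on $[0,1]$ is $4\mu$ for a singleton type, $(\alpha+\rho-4\alpha\mu)/\rho$ for a middle-block type, and $1$ for every other type. The second density is nonnegative because $\rho\ge3\alpha$. Thus $u$ is uniform given $T\cap I=\emptyset$, and also given each type that meets $I$. So the early marginals are correct. Each low middle block has costs $(v,1-v)$, where $v$ is an independent uniform variable.

If $T\cap L=\emptyset$, let $Y$ be an independent uniform variable. Then $Q$ lies between $\frac{n-\ell}2-1$ and $\frac{n-\ell}2$ for every type. Conditions (B1)--(B4) hold.

Suppose that $T\cap I=\emptyset$ and $T'\cap I=\{s\}$. If the agent is paid, then $T'\subseteq\{s,t\}$ for some $t\in L$. A singleton type therefore gains at most $X_s\le1-\mu$. A middle-block type who is paid has $X(T')\le2-\mu$ and $X(T)>2$. His payoff is thus at most $-\mu$, whether or not he is paid. Weighting these bounds by the joint densities of the types and $u$ gives
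\[
4\alpha\mu(1-\mu)-(\alpha+\rho-4\alpha\mu)\mu=(3\alpha-\rho)\mu\le0 .
\]
This proves (B5).

\step{Step 4:} The case $\alpha>5d$.

Let $I=\{1,2\}$, and put
\[
r=\lfloor n-1-1/d\rfloor\ge0,\qquad x=(n-1-r)d-1\in[0,d),\qquad \ell=n-4-2r .
\]
The inequality $r\ge0$ is where we use $m\le m_n^*$. We have $\ell=\alpha/d-2+2x/d>3$, so $\ell\ge4$. Periods $5,\dots,4+2r$ form $r$ middle blocks. As before, a low middle block has costs $(v,1-v)$, with $v$ uniform and independent. The table specifies the types and the first four costs. A star marks a high period.
\[
\begin{array}{l|c|c|c|c|c}
\text{Type}&\text{Prob.}&\text{Density of }u&(X_1,X_2,X_3,X_4)&Y&Q-r\\ \hline
\{1,2\}&d-x&2u&(*,*,u,u)&1-u^2&2-(1-u)^2\\
\{1,3\}&x&1&(*,1-u,*,u)&u&1+u\\
\{2,4\}&x&1&(u,*,1-u,*)&u&1+u\\
\{3\}&d-x&2(1-u)&(u,1-u,*,u)&(1-u)^2&2-u(1-u)\\
\{4\}&d-x&2u&(u,1-u,1-u,*)&u^2&2-u(1-u)\\
\text{middle block}&d&1&(u,1-u,1-u,u)&u&1+u\\
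\{t\},\ t\in L&d&1&(u,1-u,1-u,u)&0&2
\end{array}
\]
The probabilities sum to $(3+r+\ell)d-x=1$, and each period is high with probability $d$.

Only the types $\{1,2\}$, $\{3\}$, and $\{4\}$ have nonuniform low costs in the table, and they are equally likely. Each of the first four periods is low for exactly two of them. The two conditional densities of its cost $z$ are $2z$ and $2(1-z)$, so its marginal is correct. In each of the first six rows $Y$ is uniform, and in every row $Q-r\in[1,2]$. Conditions (B1)--(B4) hold.

Call the types in the last two rows \emph{ordinary}. Their total probability is $1-3d+x\ge\frac45$. We correlate their high costs with $u$. Let $\phi$ equal $2\mu$ with probability $\frac12$, and an independent uniform variable on $[0,1]$ otherwise. For an ordinary type $u$ is uniform, and hence so is $\phi$. Set each of his high costs equal to $1+\phi d/p$, which is uniform on $(1,1/p]$, as required.

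Suppose that $T\cap I=\emptyset$ and the agent skips exactly one early period. If he is paid, then $T'\subseteq\{1,3\}$ when that period is~1, and $T'\subseteq\{2,4\}$ when it is~2. Each of these two pairs costs exactly one when both its periods are low. So in the first case only type $\{3\}$ can gain, and he gains at most $u$. In the second case only type $\{4\}$ can gain, and he gains at most $1-u$. In either case the gain, weighted by the joint density of the type and $u$, is at most
\begin{equation}\label{eq:gain}
2(d-x)u(1-u)\le2d\mu(1-\mu).
\end{equation}

An ordinary type loses at least $\phi d/p$ if he is paid, and at least $\mu$ if he is not. Since $d\le\frac14$, he loses at least $d\min\{\phi,4\mu\}$. We have
\[
\E\bigl[\min\{\phi,4\mu\}\mid u\bigr]=
\begin{cases}
3\mu-4\mu^2,&\mu\le\frac14,\\
\mu+\frac14,&\mu\ge\frac14 .
\end{cases}
\]
Both expressions are at least $\frac52\mu(1-\mu)$. The difference is $\frac12\mu(1-3\mu)$ in the first case and $\frac52(\mu-\frac3{10})^2+\frac1{40}$ in the second. The weighted loss of the ordinary types is therefore at least
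\[
\tfrac45\cdot d\cdot\tfrac52\,\mu(1-\mu)=2d\mu(1-\mu).
\]
Together with \eqref{eq:gain}, this proves (B5). In both cases, Lemma~\ref{lem:verify} completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:fail}}\label{app:fail}

Put $d=1-p$. The assumptions say that
\begin{equation}\label{eq:range}
0<nd<\frac n{n-1}\le\frac32\qquad\text{and}\qquad nd\ne1 .
\end{equation}
Suppose, to the contrary, that there are schemes $(G_i,R_i)$ whose performance levels tend to $m$. In this proof costs are measured in the original units.

\step{Step 1:} Passing to a limit.

Along a subsequence, $R_i$ converges to a rule $R$, and $G_i$ converges weakly to a distribution $G$ with uniform marginals. Let $T=\{t:C_t>p\}$. Call a strategy \emph{simple} if its action in each period $t$ depends only on $T\cap\{1,\dots,t\}$. The realized payoff of a simple strategy is bounded, and it is continuous in the costs outside the $G$-null set where some cost equals $p$. Its expected payoff under $(G_i,R_i)$ therefore converges to its expected payoff under $(G,R)$.

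All three terms in \eqref{eq:loss} tend to zero. In particular, the agent's optimal payoff tends to zero. So under $(G,R)$ no simple strategy has a positive expected payoff.

For every $\varepsilon>0$ and every scheme,
\[
\Prob(D_t)\le2\varepsilon+\varepsilon^{-1}\E\bigl[\,|C_t-p|\,\one_{D_t}\bigr].
\]
Hence the probability that the agent departs from the cutoff strategy tends to zero. His expected reward tends to $w$, so $\E_G[R([n]\setminus T)]=w$. Let $\calT$ be the family of values of $T$ that have positive probability under $G$. Then skipping exactly the periods of any member of $\calT$ earns $w$. The cutoff strategy has expected payoff $w-np^2/2=0$.

\step{Step 2:} Every $A\in\calT$ has at most two elements.

The strategy that always skips exactly the periods of $A$ has expected payoff $w-(n-|A|)/2$. This is nonpositive, so
\[
|A|\le n-2w=n(1-p^2)<2nd<3 .
\]

\step{Step 3:} No member of $\calT$ is a proper initial segment of another.

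Suppose that $A\in\calT$ is a proper initial segment of some $B\in\calT$. That is, $A\subsetneq B$, and all elements of $B\setminus A$ come after all elements of $A$. We allow $A=\emptyset$. For this $A$, choose $B$ so that $s=\min(B\setminus A)$ is as large as possible.

The event $T\cap\{1,\dots,s\}=A$ has positive probability, and in period $s$ the agent knows whether it has occurred. By the choice of $s$, on this event $T=A$ almost surely. Modify the cutoff strategy on this event so that it skips exactly the periods of $B$. The new strategy is simple. It still earns $w$, and it saves at least $C_s$ on this event. Its expected payoff is positive, contrary to Step~1.

\step{Step 4:} Counting skips.

We have $\E|T|=nd>0$, so $\calT$ has a nonempty member. By Step~3, $\emptyset\notin\calT$. By Step~2,
\[
nd=1+\Prob(|T|=2).
\]
Since $nd\ne1$, the family $\calT$ contains a pair. Let $t$ be the earliest period that belongs to a pair in $\calT$. By Step~3, $\{t\}\notin\calT$. Thus $|T|=2$ almost surely when $t\in T$, and so $\Prob(|T|=2)\ge d$. It follows that $nd\ge1+d$, that is, $nd\ge n/(n-1)$. This contradicts \eqref{eq:range}. \qed

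\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The three budgets in the statement correspond to $m=m_n^*$, $m=n-1$, and $m=n$. Propositions \ref{prop:quota}(i), \ref{prop:cyclic}, and~\ref{prop:dynamic} show that the bound of Lemma~\ref{lem:bound} is attained at all the listed budgets, by rules that pay a fixed prize or nothing. Proposition~\ref{prop:fail} shows that $V_n(w)<m$ at all other budgets. It remains to prove that $V_n(w)>m-\frac12$ there.

A scheme remains feasible when the budget increases, so $V_n$ is nondecreasing. If $m_n^*<m<n-1$, this gives $V_n(w)\ge m_n^*>m-\frac1{n-1}$.

Let $n-1<m<n$. Monotonicity gives $V_n(w)\ge n-1$. For a second bound, put $q=2w/n$ and pay $w$ only for $n$ performances. With probability $q$, let all costs be uniform on $[0,q]$ with sum $w$, using Lemma~\ref{lem:mix}(a). Otherwise let all costs be uniform on $(q,1]$, so that their sum exceeds $w$. The first cost tells the agent which case has occurred. He performs throughout in the first case and never in the second. Hence $V_n(w)\ge nq=m^2/n$.

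We conclude that
\[
m-V_n(w)\le\min\bigl\{m-(n-1),\ m-m^2/n\bigr\}.
\]
On $(n-1,n)$ the first expression is increasing in $m$ and the second is decreasing. They are equal at $m=\sqrt{n(n-1)}$, where their value is $\sqrt{n(n-1)}-(n-1)<\frac12$. \qed

\end{document}
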